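\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Funit}{\mathcal F_{[0,1]}}
\newcommand{\Fpos}{\mathcal F_{+}}
\DeclareMathOperator{\artanh}{artanh}

\title{Sharp Asymptotic Gaps Between Optimal Stopping\\
and Rules with Few Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One of $n$ independent observations from a known common law is to be
selected online. A $k$-threshold rule divides the first $n-1$ observations
into at most $k$ blocks, uses one threshold with randomized ties in each,
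and takes the last observation if it has not stopped. Blocks and thresholds
may depend on the law. For laws on $[0,1]$, Kleiner showed that the
worst-case loss of one threshold against a prophet tends to
$0.173637\ldots$. We ask how much is lost against the optimal stopping
rule, which has no foresight. For one threshold the limit is the same, and
we find the leading correction, which has order $\sqrt{(\log n)/n}$. For
$k$ thresholds, letting first $n$ and then $k$ tend to infinity, the
worst-case loss on $[0,1]$ is asymptotic to $1/(6k^2)$, and the worst-case
relative loss over nonnegative integrable laws is asymptotic to
$\pi^2/(24k^2)$. At every finite horizon these losses are at most $4/k^2$
and $\pi^2/k^2$, respectively.
\end{abstract}

\section{Introduction}\label{sec:intro}

A decision maker who uses a fixed threshold has two handicaps in a
comparison with a prophet. The future observations are hidden, and the
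threshold cannot be lowered as the deadline approaches. A prophet
inequality measures the two handicaps together. Only the second can be
removed, however, and someone deciding whether to revise a threshold needs
to know its cost separately. We study that cost, and how fast it disappears
when a few revisions are allowed.

The observations are independent, with a common known distribution, and
exactly one is selected. The decisions before the last observation are
divided into at most $k$ consecutive blocks. Each block has one threshold
and one probability of acceptance at equality. We compare the best rule of
this kind with the optimal rule given by backward induction, both being
chosen for the distribution at hand. We maximize the difference of their
expected rewards over laws on $[0,1]$, and the relative difference over
nonnegative laws with finite positive mean.

Goldenshluger, Malinovsky and Zeevi~\cite{GMZ} expressed the worst-case
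difference between the prophet and one threshold as the value of a game.
Kleiner~\cite{Kl} solved that game for every horizon $n$. Its value
increases to $c_*=0.173637\ldots$, with a correction of order $(\log n)/n$.
For unrestricted rules the corresponding constant of Hill and
Kertz~\cite{HK} is about $0.111$ when $n$ is large. Subtraction shows only
that the cost of a fixed threshold lies between about $0.06$ and $c_*$.
Our question is prompted by a feature of Kleiner's least-favorable law: its
middle atom is more frequent than its top atom by an unbounded factor. A
rule can therefore wait for the top atom almost until the end and still
collect the middle one. This suggests that foresight plays no part in
$c_*$, and that a second threshold changes the problem substantially.

Related comparisons have been made for ratios. D\"utting, Fischer and
Klimm~\cite{DFK} found tight revenue ratios between static and dynamic
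prices, and their bounds remain valid against a stronger offline benchmark.
The optimal online rule is also the benchmark in~\cite{DGRTT}, for
observations in random order. Rules with $k$ thresholds were compared with
the prophet by Li, Wu and Wu~\cite{LWW} and by Perez-Salazar, Singh and
Toriello~\cite{PST}. The latter prove that, for large horizons, $k$
thresholds come within $O((\log k)/k)$ of the worst-case ratio
$0.745\ldots$ of unrestricted rules. Such a result compares two worst
cases. It does not bound the advantage of the optimal rule for an
individual law, and we know of no earlier sharp bound of that kind as $k$
grows.

We prove three results. For one threshold, the worst-case difference from
the optimal rule is
\[
 c_*-(0.17337\ldots+o(1))\sqrt{(\log n)/n}.
\]
Thus the entire limiting constant is a cost of inflexibility, although it is
approached more slowly than in the prophet comparison. For $k$ thresholds,
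the worst-case difference and relative difference have limits $g_k$ and
$\ell_k$ as $n\to\infty$, and
\[
 g_k\le\frac1{6(k-1)^2}\quad(k\ge2),\qquad
 \ell_k\le\frac{\pi^2}{24(k-2)^2}\quad(k\ge4).
\]
Both constants are sharp: $k^2g_k\to1/6$ and $k^2\ell_k\to\pi^2/24$.
Finally, the weaker bounds $4/k^2$ and $\pi^2/k^2$ hold for every $n$ and
$k$.

The first result rests on a stability analysis of Kleiner's saddle point.
For the second, we show that the large-horizon problem is an instance of
Koopman's problem of allocating search effort~\cite{Ko}, in which $k$
thresholds correspond to $k$ levels of effort. The loss is then controlled
from both sides by a quantization error measured in relative entropy.
Inverse-square laws are familiar for quantizers~\cite{GN}, for channel
degradation~\cite{KT} and for priority classes~\cite{Wi}. We borrow two
standard devices, a randomly shifted grid~\cite{GN} and the centroid
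property of Bregman divergences~\cite{BMDG}. The additional work lies in
the reduction and in constructing grids whose bounds hold for all laws at
once, up to the endpoints.

Section~\ref{sec:setting} defines the two gaps and records what we use
from~\cite{Kl}. Section~\ref{sec:one} treats one threshold, and
Section~\ref{sec:finite} proves the bounds for every horizon.
Sections~\ref{sec:allocation}--\ref{sec:sharp} pass to the allocation
problem, construct the grids and determine the sharp constants.

\section{Threshold rules and the two gaps}\label{sec:setting}

Let $\Fpos$ be the class of laws on $[0,\infty)$ with finite positive mean,
and let $\Funit$ consist of those supported on $[0,1]$. Write
$\bar F=1-F$, and let $X$ have law $F$. For $n\ge2$, realize the
observations as $X_i=F^{\leftarrow}(1-U_i)$, where $F^{\leftarrow}$ is the
quantile function and the $U_i$ are independent and uniform on $(0,1)$.
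Acceptance probabilities $q_1,\ldots,q_n$, with $q_n=1$, define the rule
\[
 \tau=\min\{i:U_i\le q_i\}.
\]
This is equivalent to using thresholds with independent coins at ties; the
argument of \cite[Lemma~2.1]{Kl} applies at each stage. We call $\tau$ a
\emph{$k$-threshold rule} if $q_1,\ldots,q_{n-1}$ is constant on each of at
most $k$ consecutive blocks. For $k=1$ this is the class of
\cite{GMZ,Kl}.

Let $V_{n,k}$ be the supremum of $\E X_\tau$ over $k$-threshold rules, let
$V_n$ be the optimal stopping value, and put $M_n=\E\max_{i\le n}X_i$. The
dependence on $F$ is suppressed. Our objects are
\[
 g_{n,k}:=\sup_{F\in\Funit}(V_n-V_{n,k}),\qquad
 \ell_{n,k}:=\sup_{F\in\Fpos}\Bigl(1-\frac{V_{n,k}}{V_n}\Bigr).
\]
Backward induction gives $V_0=0$ and $V_j=\E\max\{X,V_{j-1}\}$. The optimal
rule accepts $X_i$ when $X_i\ge V_{n-i}$, so its acceptance probabilities
are nondecreasing. Unless $X$ is constant, they lie in $(0,1)$ for $i<n$.

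It is useful to separate the probability of stopping from the average value
of an accepted observation. Put
\begin{equation}\label{eq:phi}
 \varphi(c):=\int_0^\infty\min\{1,c\bar F(\theta)\}\dd\theta
 \quad(c\ge0),\qquad m(q):=\varphi(1/q).
\end{equation}
The function $\varphi$ is continuous, concave and nondecreasing, and
$m(q)=\E[X_1\mid U_1\le q]$ for $0<q\le1$. With
$S_i=\prod_{j\le i}(1-q_j)$ and $S_0=1$,
\begin{equation}\label{eq:reward}
 \E X_\tau=\E\,m(q_\tau)=\sum_{i=1}^n(S_{i-1}-S_i)\,m(q_i),
\end{equation}
where terms with $q_i=0$ are omitted.

We need the following facts about one threshold. Let $\tau_x$ be the rule
with $q_i=1-x$ for $i<n$. By \cite[Theorem~2]{GMZ} and the proofs of
\cite[Lemmas~2.2 and~3.1]{Kl},
\begin{equation}\label{eq:tail}
 \Prob\bigl(\max_iX_i>\theta\bigr)-\Prob(X_{\tau_x}>\theta)
 =A_n(x,F(\theta)),
\end{equation}
where
\begin{equation}\label{eq:kernel}
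 A_n(x,y)=\max\Bigl\{yx^{n-1}-y^n,\ \
 1-y^n-(1-y)\sum_{j=0}^{n-1}x^j\Bigr\}.
\end{equation}
The first expression is the maximum when $x>y$, and the second when
$x\le y$. For $s>0$ and $0\le t\le\infty$, \cite[Lemma~8.1]{Kl} gives
\begin{equation}\label{eq:K}
 A_n(e^{-s/n},e^{-t/n})\le K(s,t):=
 \begin{cases}
 e^{-s}-e^{-t},&t>s,\\
 1-e^{-t}-t(1-e^{-s})/s,&t\le s.
 \end{cases}
\end{equation}
(The case $t=\infty$ is immediate.) Let $r_*=1.750786\ldots$ be the
positive root of $e^r=er+1$, and put
\[
 a_*=r_*-1,\qquad c_*=e^{-r_*},\qquad
 \rho_*=\frac{r_*}{1+ea_*}=0.575755\ldots.
\]
Direct calculation shows that $K(r_*,t)\le c_*$, with equality exactly at
$t=a_*$ and $t=\infty$, and that
\begin{equation}\label{eq:slopes}
 \partial_sK(r_*,a_*)=a_*\int_0^1we^{-r_*w}\dd w
 =c_*\frac{1-\rho_*}{\rho_*},\qquad
 \partial_sK(r_*,\infty)=-c_*.
\end{equation}

\section{One threshold against the optimal rule}\label{sec:one}

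A law that is hard for one threshold but easy for the optimal rule needs a
frequent middle atom. The more frequent it is, the later the optimal rule
can begin to accept it. But a frequent middle atom also makes the
compulsory last observation valuable to the single-threshold rule.
Balancing these effects gives the correction term. Throughout, put
\[
 \varepsilon_n=\sqrt{\frac{\log n}n},\qquad
 \kappa_*=c_*\sqrt{2ea_*\rho_*(1-\rho_*)}=0.17337\ldots,
\]
and let $x_n=e^{-r_*/n}$ and $z_n=x_n^{n-1}=c_*+O(1/n)$.

\begin{lemma}[A hard law]\label{lem:hard}
As $n\to\infty$, $g_{n,1}\ge c_*-(\kappa_*+o(1))\varepsilon_n$.
\end{lemma}

\begin{proof}
Fix $\beta>0$, and put $p=\beta\varepsilon_n$ and $y=e^{-a_*/n}$. The
function
\[
 \psi_n(z)=1-y^n-(1-y)\sum_{j=0}^{n-1}z^{j/(n-1)}
\]
is convex, and $\psi_n(z_n)=K(r_*,a_*)+O(1/n)=c_*+O(1/n)$. By a Riemann sum
and \eqref{eq:slopes},
\[
 \sigma_n:=-\psi_n'(z_n)=\frac{1-y}{z_n}\sum_{j=0}^{n-1}\frac j{n-1}x_n^j
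 \longrightarrow\frac{1-\rho_*}{\rho_*}.
\]
Define $\rho$ by $\rho\sigma_n=(1-\rho)(1-p)$, so that $\rho\to\rho_*$. For
large $n$, let $F$ equal $1-p$ on $[0,1-\rho)$ and $y$ on $[1-\rho,1)$. Its
atoms are $0$, $1-\rho$ and $1$. For any $x$, with $z=x^{n-1}$, equations
\eqref{eq:tail} and \eqref{eq:kernel} give
\[
 M_n-\E X_{\tau_x}\ge\rho\bigl[\psi_n(z_n)-\sigma_n(z-z_n)\bigr]
 +(1-\rho)\bigl[(1-p)z-(1-p)^n\bigr].
\]
The terms in $z$ cancel, and hence
\begin{equation}\label{eq:hard1}
 M_n-V_{n,1}\ge c_*-c_*(1-\rho)p-O(1/n).
\end{equation}

Now put $N=\lceil(\log n)/(2p)\rceil\sim n\varepsilon_n/(2\beta)$. Accept
only the value $1$ among the first $n-N$ observations, and any positive
value afterwards. This rule selects $0$ with probability at most
$(1-p)^N\le n^{-1/2}$, and selects $1$ with probability at least
$1-y^{n-N}$. Since $e^{-a_*}=ec_*$,
\begin{equation}\label{eq:hard2}
 M_n-V_n\le n^{-1/2}+\rho\,y^{n-N}(1-y^N)
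 =\Bigl(\frac{\rho_*a_*ec_*}{2\beta}+o(1)\Bigr)\varepsilon_n.
\end{equation}
Subtract \eqref{eq:hard2} from \eqref{eq:hard1}. The minimum over $\beta$
of $c_*(1-\rho_*)\beta+\rho_*a_*ec_*/(2\beta)$ is $\kappa_*$.
\end{proof}

For the converse, we show that every nearly worst law faces the same
tradeoff, however many points its support contains.

\begin{theorem}[The cost of a fixed threshold]\label{thm:one}
As $n\to\infty$,
\[
 g_{n,1}=c_*-(\kappa_*+o(1))\sqrt{\frac{\log n}n}.
\]
\end{theorem}

\begin{proof}
Choose $F_n\in\Funit$ with $V_n-V_{n,1}\ge g_{n,1}-1/n$, and let $\tau$ be
the optimal rule for $F_n$. For $0\le\theta<1$, define
\begin{align*}
 \Delta_n(\theta)
 &:=c_*-\Prob(X_\tau>\theta)+\Prob(X_{\tau_{x_n}}>\theta)\\
 &\phantom{:}=\bigl[c_*-A_n(x_n,F_n(\theta))\bigr]
 +\bigl[\Prob(\max_iX_i>\theta)-\Prob(X_\tau>\theta)\bigr].
\end{align*}
Both brackets are nonnegative. By Lemma~\ref{lem:hard},
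\begin{equation}\label{eq:budget}
 \int_0^1\Delta_n(\theta)\dd\theta\le c_*-g_{n,1}+1/n
 \le(\kappa_*+o(1))\varepsilon_n.
\end{equation}
It suffices to bound this integral below by
$(\kappa_*-o(1))\varepsilon_n$.

We first identify the shape of $F_n$. Let $\mu_n$ be the image of Lebesgue
measure on $[0,1)$ under the nonincreasing map
$t_n(\theta)=-n\log F_n(\theta)$, with values in $[0,\infty]$. For every
$s>0$,
\[
 \int K(s,t)\dd\mu_n(t)\ge M_n-V_{n,1}\ge g_{n,1}-1/n.
\]
The function $K(s,\cdot)$ is continuous on $[0,\infty]$. Every weak limit
point $\mu$ therefore satisfies $\int K(s,t)\dd\mu(t)\ge c_*$ for all $s$.
Taking $s=r_*$ shows that $\mu$ is supported on $\{a_*,\infty\}$ and that
the integral is minimal at $r_*$. By \eqref{eq:slopes}, the mass at $a_*$
is $\rho_*$. Monotonicity of $t_n$ now gives
\begin{equation}\label{eq:shape}
 t_n\to\infty\ \text{ on }[0,1-\rho_*),\qquad
 t_n\to a_*\ \text{ on }(1-\rho_*,1),
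\end{equation}
uniformly on compact subintervals.

Fix $0<\delta<1/4$; the implied constants below may depend on $\delta$. Put
\[
 \theta_1=1-\rho_*-\delta,\qquad \theta_2=\theta_1+\delta/2,\qquad
 p_n=\bar F_n(\theta_1).
\]
For large $n$ we have $p_n>0$, and $F_n(\theta)<x_n$ for all
$\theta\le\theta_2$. At these levels the first branch of \eqref{eq:kernel}
gives
\[
 \Delta_n(\theta)=c_*-z_nF_n(\theta)+\Prob(X_\tau\le\theta)
 \ge c_*\bar F_n(\theta)+\Prob(X_\tau\le\theta)-O(1/n).
\]
Consequently
\begin{equation}\label{eq:low}
 \int_0^{\theta_2}\Delta_n(\theta)\dd\theta
 \ge c_*\theta_1p_n+\E(\theta_2-X_\tau)^+-O(1/n).
\end{equation}
By \eqref{eq:budget}, both $p_n$ and $\E(\theta_2-X_\tau)^+$ are
$O(\varepsilon_n)$.

Next we show that the optimal rule must usually stop well before the end.
Let $i$ be the first index with $V_{n-i}\le\theta_1$. All earlier
acceptance probabilities are at most $p_n$. Given that the rule reaches
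$i$, its expected reward is
$V_{n-i+1}\le\E\max\{X,\theta_1\}\le\theta_1+p_n$. Thus
\[
 S_{i-1}(\delta/2-p_n)\le\E(\theta_2-X_\tau)^+,
\]
and $S_{i-1}=O(\varepsilon_n)$. Let $j$ be the first index with
$S_j\le\delta$. For large $n$ we have $j<i$, so $S_j\ge\delta(1-p_n)$ and
$S_{i-1}\ge S_j(1-p_n)^{n-j}$. Taking logarithms yields
\begin{equation}\label{eq:early}
 n-j\ge(1-o(1))\frac{\log n}{2p_n}.
\end{equation}

Finally, let $1-\rho_*+\delta\le\theta\le1-\delta$ and $y=F_n(\theta)$.
Suppose that $\tau\le j$, that none of $X_1,\ldots,X_j$ exceeds $\theta$,
and that a later observation does. Then the maximum exceeds $\theta$ and
$X_\tau$ does not. By independence,
\[
 \Delta_n(\theta)\ge(y^j-S_j)(1-y^{n-j})\ge(y^n-\delta)(1-y^{n-j}).
\]
Here $y^n\to e^{-a_*}=ec_*>\delta$ uniformly, by \eqref{eq:shape}. Hence
\eqref{eq:budget} forces $(n-j)/n\to0$, and
$1-y^{n-j}=(a_*+o(1))(n-j)/n$. Integrating, and using \eqref{eq:low} and
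\eqref{eq:early}, we obtain
\[
 \int_0^1\Delta_n(\theta)\dd\theta\ge c_*\theta_1p_n
 +(1-o(1))(\rho_*-2\delta)(ec_*-\delta)\,a_*
 \frac{\varepsilon_n^2}{2p_n}-O(1/n).
\]
By the arithmetic--geometric mean inequality, the right side is at least
\[
 \Bigl(\sqrt{2c_*\theta_1(\rho_*-2\delta)(ec_*-\delta)a_*}-o(1)\Bigr)
 \varepsilon_n.
\]
The square root tends to $\kappa_*$ as $\delta\downarrow0$.
\end{proof}

\section{A bound at every horizon}\label{sec:finite}

To approximate the optimal rule, we replace its acceptance probabilities on
a block by a constant that preserves the probability of passing the block.
The errors in different blocks then do not interact. Preserving this
probability is also the idea of the single-threshold reductions in
\cite{JMZ} and \cite[Lemma~3.1]{Kl}, where the average is over mixed
strategies instead of time.

Assume that $X$ is not constant. In this section $q_i$ and $S_i$ refer to
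the optimal rule. Put $m_i=m(q_i)$ and $m_{n+1}=0$. The $m_i$ are
nonincreasing, and summation by parts in \eqref{eq:reward} gives
\begin{equation}\label{eq:parts}
 V_n=\sum_{j=1}^n(1-S_j)(m_j-m_{j+1}).
\end{equation}

\begin{lemma}[Flattening a block]\label{lem:block}
Let $1\le a\le b<n$, $P=S_{a-1}$ and $Q=S_b$. Replace $q_a,\ldots,q_b$ by
the constant $\bar q$ with $(1-\bar q)^{b-a+1}=Q/P$. The contribution of
this block to \eqref{eq:reward} decreases by at most
\[
 \sum_{j=a}^{b-1}\frac{(P-S_j)(S_j-Q)}{S_j}\,(m_j-m_{j+1}).
\]
\end{lemma}

\begin{proof}
All indices range over the block. Put
\[
 L_i=\int_0^1\frac{\mathrm dt}{t(1-q_i)+(1-t)(1-\bar q)}.
\]
Then $L_i(q_i-\bar q)=\log(1-\bar q)-\log(1-q_i)$, and these numbers sum to
zero. The probability weights $w_i$ proportional to $q_iL_i$ therefore
satisfy $\sum w_i/q_i=1/\bar q$. Concavity of $\varphi$ gives
$m(\bar q)\ge\sum w_im_i$. With $\pi_i=S_{i-1}q_i/(P-Q)$, the decrease is
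thus at most
\[
 (P-Q)\sum_i(\pi_i-w_i)m_i
 =\sum_{j=a}^{b-1}(P-Q)(\Pi_j-\Omega_j)(m_j-m_{j+1}),
\]
where $\Pi_j=\sum_{i=a}^j\pi_i$ and $\Omega_j=\sum_{i=a}^jw_i$.

The ratio $w_i/\pi_i$ is proportional to $L_i/S_{i-1}$, which is
nondecreasing in $i$. Comparing integrands gives
$L_b/L_a\le(1-q_a)/(1-q_b)$. The largest ratio therefore exceeds the
smallest by a factor of at most $S_a/S_b\le P/Q$. It follows that
\[
 \frac{1-\Omega_j}{1-\Pi_j}\le\frac PQ\,\frac{\Omega_j}{\Pi_j},
 \qquad\text{so}\qquad
 \Omega_j\ge\frac{Q\Pi_j}{Q\Pi_j+P(1-\Pi_j)}.
\]
Since $\Pi_j=(P-S_j)/(P-Q)$, the last denominator is $S_j$. Hence
$(P-Q)(\Pi_j-\Omega_j)\le(P-S_j)(S_j-Q)/S_j$.
\end{proof}

\begin{theorem}[Uniform bounds]\label{thm:finite}
For all $n\ge2$ and $k\ge1$,
\[
 g_{n,k}\le\frac1{\lceil k/2\rceil^2}\le\frac4{k^2},\qquad
 \ell_{n,k}\le\sin^2\frac{\pi}{2\lceil k/2\rceil}\le\frac{\pi^2}{k^2}.
\]
\end{theorem}

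\begin{proof}
There is no loss if $X$ is constant. Otherwise, for $0<Q<S<P\le1$ we have
\begin{align}
 \frac{(P-S)(S-Q)}S&=P+Q-S-\frac{PQ}S\le(\sqrt P-\sqrt Q)^2,
 \label{eq:sqrt}\\
 \frac{(P-S)(S-Q)}{S(1-S)}&=1-\frac{PQ}S-\frac{(1-P)(1-Q)}{1-S}
 \le\sin^2\bigl(\arccos\sqrt Q-\arccos\sqrt P\bigr).\label{eq:arc}
\end{align}
The second bound follows from the Cauchy--Schwarz inequality.

For the additive bound put $\zeta_i=1-\sqrt{S_i}$ and $L=1$. For the
relative bound put $\zeta_i=\arccos\sqrt{S_i}$ and $L=\pi/2$. In either
case $\zeta_i$ increases within $[0,L]$. Let $h=L/\lceil k/2\rceil$, and
call $\zeta_b-\zeta_{a-1}$ the length of the block $\{a,\ldots,b\}$.
Partition $\{1,\ldots,n-1\}$ from left to right, each time taking the
longest block of length at most $h$, or a singleton if there is none. Any
two consecutive blocks have total length greater than $h$. A partition with
more than $k$ blocks would contain $\lceil k/2\rceil$ disjoint such pairs,
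which is impossible.

Flatten every block. Singletons are unchanged. By Lemma~\ref{lem:block} and
\eqref{eq:sqrt}, the first partition loses at most $h^2m_1$, and $m_1\le1$
when $F\in\Funit$. By \eqref{eq:arc} and \eqref{eq:parts}, the second loses
at most $V_n\sin^2h$.
\end{proof}

\section{Large horizons and an allocation problem}\label{sec:allocation}

For sharp constants we must allow the blocks to adapt more closely to the
law. We first remove the time variable. Let
$B=\operatorname{ess\,sup}X=\varphi(\infty)$, and let $C$ be the inverse of
$\varphi$ on $[0,B)$. Thus $C(y)$, when it is at least $1$, is the mean
waiting time for an acceptance if accepted values are to average $y$. Since
$\varphi$ is concave,
\[
 C(y)=\int_0^yu(t)\dd t
\]
for a nondecreasing function $u$ on $[0,B)$, which we call the
\emph{profile} of $F$. The formula also defines $C(B)$. We have
$u\ge1/\E X$. If $B=\infty$, then $u(y)\to\infty$, because
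$\varphi(c)/c\to0$. Moreover, $\varphi(C(y))=y$ whenever $C(y)<\infty$, and
$C(\varphi(c))\le c$.

For a measurable function $\Lambda\ge0$ on $[0,B)$, define its reward and
its cost by
\[
 \mathcal R(\Lambda)=\int_0^B(1-e^{-\Lambda(y)})\dd y,\qquad
 \mathcal T(\Lambda)=\int_0^Bu(y)\Lambda(y)\dd y.
\]
Let $W(T)$ be the supremum of the reward subject to
$\mathcal T(\Lambda)\le T$. Let $W_k(T)$ be the same supremum over the
class $\mathcal S_k$ of functions
\begin{equation}\label{eq:step}
 \Lambda=\sum_{j=1}^r\lambda_j\one_{[0,y_j)},\qquad
 r\le k,\quad\lambda_j>0,\quad B\ge y_1>\cdots>y_r>0,
\end{equation}
identified up to null sets. The cost of \eqref{eq:step} is
$\sum\lambda_jC(y_j)$. Multiplying $\Lambda$ by a constant shows that
$W(T)/T$ and $W_k(T)/T$ are nonincreasing.

The problem defining $W$ has the form of Koopman's search
problem~\cite{Ko}. We record its solution together with the deficit of a
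competing allocation. Put
\[
 D(v,s)=v\log(v/s)-v+s\ge0\qquad(v\ge0,\ s>0),
\]
with $D(0,s)=s$. For $\omega>0$, the function $\log^+(\omega/u)$ is
bounded, nonincreasing and of bounded support. Its reward and cost are
\[
 R_\omega=\int_0^B(1-u/\omega)^+\dd y,\qquad
 T_\omega=\int_0^Bu\log^+(\omega/u)\dd y.
\]
Both are continuous in $\omega$, and $T_\omega$ increases from $0$ to
$\infty$.

\begin{lemma}[Deficit of an allocation]\label{lem:deficit}
For every $\omega>0$ and every $\Lambda$ of finite cost,
\begin{equation}\label{eq:deficit}
 R_\omega-\mathcal R(\Lambda)\ge\frac{T_\omega-\mathcal T(\Lambda)}\omega
 +\int_{\{u<\omega\}}D(u/\omega,e^{-\Lambda})\dd y,
\end{equation}
with equality if $\Lambda=0$ on $\{u\ge\omega\}$. Consequently
$W(T)\le R_\omega+(T-T_\omega)/\omega$ and $W(T_\omega)=R_\omega$. Also,
$W_k(T)\to W(T)$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Write $v=u/\omega$. Where $v<1$, we have
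\[
 (1-v+v\log v)-(1-e^{-\Lambda}-v\Lambda)=D(v,e^{-\Lambda}).
\]
Where $v\ge1$, we have $1-e^{-\Lambda}-v\Lambda\le0$. Integration proves
\eqref{eq:deficit} and the statements about $W$. For the last assertion,
choose $\omega$ with $T_\omega=T$ and approximate $\log^+(\omega/u)$
uniformly from below by step functions.
\end{proof}

In the stopping problem, $\Lambda(y)$ is the total hazard of the stages
whose accepted values average more than $y$. The next lemma makes this
correspondence precise, uniformly in the law.

\begin{lemma}[Comparison with stopping rules]\label{lem:compare}
There is a sequence $\delta_n=O(\varepsilon_n)$ such that, for all
$F\in\Fpos$ and $n>k+1$,
\[
 \Bigl(1-\frac{k+1}n\Bigr)W_k(n)\le V_{n,k}\le(1+\delta_n)W_k(n)+\E X,
 \qquad V_n\le(1+\delta_n)W(n).
\]
\end{lemma}

\begin{proof}
Take $\Lambda$ as in \eqref{eq:step}, nonzero and of cost at most $n-k-1$.
In block $j$, use the acceptance probability $\min\{1,1/C(y_j)\}$ for
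$\lceil\lambda_jC(y_j)\rceil$ stages. These blocks occupy at most $n-1$
stages; lengthen the last one if necessary. Block $j$ is passed with
conditional probability at most $e^{-\lambda_j}$, and its accepted values
average at least $y_j$. Therefore
$\Prob(m(q_\tau)>y)\ge1-e^{-\Lambda(y)}$. By \eqref{eq:reward},
$V_{n,k}\ge W_k(n-k-1)$, and the first inequality follows from the
monotonicity of $W_k(T)/T$.

Conversely, given $q_1,\ldots,q_n$, put $\lambda_i=-\log(1-q_i)$ and
\[
 \Lambda=\sum_{i:\,q_i>0}\lambda_i\one_{[0,m(q_i))},\qquad
 \Lambda'=\min\{\Lambda,\log n\},
\]
where $\lambda_i=\infty$ is allowed. The event $m(q_\tau)>y$ requires
$U_i\le q_i$ for some $i$ with $m(q_i)>y$. Hence
$\E X_\tau\le\mathcal R(\Lambda)\le\mathcal R(\Lambda')/(1-1/n)$. Also,
\[
 \Lambda'\le\sum_{0<q_i<\varepsilon_n}\lambda_i\one_{[0,m(q_i))}
 +(\log n)\one_{[0,m(\varepsilon_n))}.
\]
Since $C(m(q))\le1/q$ and $\lambda_i\le q_i/(1-q_i)$, the cost of
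$\Lambda'$ is at most $n/(1-\varepsilon_n)+n\varepsilon_n$. Applied to the
optimal rule, this proves the bound on $V_n$. For a $k$-threshold rule,
apply the same argument to the first $n-1$ stages. Then
$\Lambda'\in\mathcal S_k$, and the last stage contributes at most $\E X$.
\end{proof}

\begin{proposition}[The limiting gaps]\label{prop:limit}
For each $k\ge1$, the limits $g_k=\lim_ng_{n,k}$ and
$\ell_k=\lim_n\ell_{n,k}$ exist, and
\[
 g_k=\sup_{F\in\Funit,\,T>0}\bigl(W(T)-W_k(T)\bigr),\qquad
 \ell_k=\sup_{F\in\Fpos,\,T>0}\Bigl(1-\frac{W_k(T)}{W(T)}\Bigr).
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:compare} bounds the upper limits by the displayed suprema;
for the first, note that $W\le1$ when $F\in\Funit$. For the reverse
inequalities, fix $F$ and $T$, and let $F_n$ be the law with tail
$(T/n)\bar F$, where $n>T$. Its profile is $(n/T)u$, so its allocation
values at budget $n$ are those of $F$ at budget $T$. Its mean tends to
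zero. Under $F_n$, Lemma~\ref{lem:compare} gives $V_{n,j}\to W_j(T)$ for
every fixed $j$, and $\limsup V_n\le W(T)$. Since $V_n\ge V_{n,j}$ and
$W_j(T)\to W(T)$, we also have $V_n\to W(T)$.
\end{proof}

\section{Two random grids}\label{sec:grids}

By \eqref{eq:deficit}, we must approximate numbers $v\in[0,1]$ by $k$
values, with error $D$. Locally this error is
$2(\sqrt v-\sqrt s)^2$, which suggests a uniform grid in $\sqrt v$. For the
relative loss, the error must be compared with $1-v$, and the natural
coordinate is $\arcsin\sqrt v$. A random shift makes the expected error
independent of where $v$ falls in the grid. Raising the grid values
slightly makes the resulting bounds valid down to $v=0$.

\begin{lemma}[Uniform quantizers]\label{lem:grids}
\begin{enumerate}
\item[(a)] For $k\ge2$, there is a random set $G\subset(0,\infty)$ of at
most $k$ points such that
\[
 \E\min_{s\in G}D(v,s)\le\frac1{6(k-1)^2}\qquad(0\le v\le1).
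\]
\item[(b)] For $k\ge4$, there is a random set $G\subset(0,\infty)$ of at
most $k$ points such that
\[
 \E\min_{s\in G}D(v,s)\le\frac{\pi^2}{24(k-2)^2}(1-v)\qquad(0\le v\le1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the grid $h(\xi+\mathbb Z)$, with $\xi$ uniform on $[0,1)$. For
fixed $c$, its point in $[c-h/2,c+h/2)$ is $c+Z$, where $Z$ is uniform on
$[-h/2,h/2)$. For a positive continuous function $\sigma$,
\begin{equation}\label{eq:logder}
 \frac{\mathrm d}{\mathrm dc}\E\log\sigma(c+Z)=\frac2h\artanh r(c),\qquad
 r(c)=\frac{\sigma(c+h/2)-\sigma(c-h/2)}{\sigma(c+h/2)+\sigma(c-h/2)}.
\end{equation}
We shall also use
\begin{equation}\label{eq:tanh}
 \frac z{1+z^2/3}\le\tanh z\qquad(z\ge0),
\end{equation}
which follows by comparing the power series of $z\cosh z$ and
$(1+z^2/3)\sinh z$.

(a) Take $h=1/(k-1)$ and $\sigma(x)=x^2+h^2/12$. Let $G$ be the image under
$\sigma$ of the $k$ grid points in $[-h/2,1+h/2)$. Here
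$r(c)=z/(1+z^2/3)$ with $z=h/c$. By \eqref{eq:logder} and \eqref{eq:tanh},
the function $\E\log\sigma(c+Z)-\log c^2$ is nonincreasing for $c>0$. It
tends to zero at infinity and is therefore nonnegative. For $v=c^2$, we
obtain
\[
 \E D(v,\sigma(c+Z))\le\E\sigma(c+Z)-c^2=h^2/6,
\]
and this also holds at $c=0$.

(b) Take $h=\pi/(2(k-2))<1$ and
\[
 \sigma(x)=\sin^2x+\beta\cos^2x,\qquad\beta=h^2/12,\qquad\eta=h^2/6.
\]
Let $G$ consist of $1$ and the images of the $k-1$ grid points in
$[-h/2,\pi/2+h/2)$. The function $\sigma(x)$ is proportional to
$b-\cos2x$, where $b=(1+\beta)/(1-\beta)\ge1+h^2/6$. For $0<c<\pi/2$ and
$w=\cot c$, it follows that
\[
 r(c)=\frac{2w\sin h}{(b+\cos h)+(b-\cos h)w^2}.
\]
Taylor's inequalities give
\begin{align*}
 b+\cos h&\ge2-\frac{h^2}3+\frac{h^4}{24}-\frac{h^6}{720}
 \ge2-\frac{h^2}3+\frac{h^4}{60}\ge\frac{2\sin h}h,\\
 b-\cos h&\ge\frac{2h^2}3-\frac{h^4}{24}
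 \ge\frac{2h^2}3-\frac{h^4}9+\frac{h^6}{180}\ge\frac{2h\sin h}3.
\end{align*}
Thus $r(c)\le hw/(1+h^2w^2/3)\le\tanh(hw)$. By \eqref{eq:logder}, the
function $\E\log\sigma(c+Z)-\log\sin^2c$ is nonincreasing on $(0,\pi/2]$.
Hence
\begin{equation}\label{eq:geom}
 \E\log\sigma(c+Z)\ge\log(v_0\sin^2c),\qquad
 v_0:=\exp\E\log\sigma(\pi/2+Z).
\end{equation}

Put $A(c)=\E\sigma(c+Z)$. This is affine in $\cos2c$, so
$A(c)=A(0)\cos^2c+A(\pi/2)\sin^2c$. At the left endpoint,
$A(0)\le\E Z^2+\beta=\eta$. At the right endpoint, put
$Y=1-\sigma(\pi/2+Z)=(1-\beta)\sin^2Z$. Then $0\le Y\le h^2/4\le1/4$ and
$\E Y\le\eta/2$. Since $v_0\ge1+\E\log(1-Y)$,
\[
 A(\pi/2)-v_0\le\E[-Y-\log(1-Y)]\le\E\frac{Y^2}{2(1-Y)}\le\eta\,\E Y.
\]
Jensen's inequality gives $\E Y=1-A(\pi/2)\le1-v_0$. We conclude that
\[
 A(\pi/2)-v_0\le\eta(1-v_0),\qquad 1-v_0\le(1+\eta)\E Y\le\eta.
\]
If $v=v_0\sin^2c$ with $0\le c\le\pi/2$, then \eqref{eq:geom} yields
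\[
 \E D(v,\sigma(c+Z))\le A(c)-v
 \le\eta\cos^2c+\eta(1-v_0)\sin^2c=\eta(1-v).
\]
If $v_0<v\le1$, then $D(v,1)\le(1-v)^2\le\eta(1-v)$. Since
$\eta=\pi^2/(24(k-2)^2)$, this proves (b).
\end{proof}

\section{The sharp constants}\label{sec:sharp}

The grids yield allocations with the optimal reward and a slightly larger
cost. Lemma~\ref{lem:deficit} converts the excess cost into a loss of
reward. For the lower bounds, we choose profiles that spread their weight
uniformly in the grid coordinates, so that no placement of the $k$ values
does asymptotically better than an equally spaced one.

\begin{theorem}[The cost of $k$ thresholds]\label{thm:sharp}
The limits $g_k=\lim_ng_{n,k}$ and $\ell_k=\lim_n\ell_{n,k}$ satisfy
\[
 g_k\le\frac1{6(k-1)^2}\quad(k\ge2),\qquad
 \ell_k\le\frac{\pi^2}{24(k-2)^2}\quad(k\ge4),
\]
and
\[
 \lim_{k\to\infty}k^2g_k=\frac16,\qquad
 \lim_{k\to\infty}k^2\ell_k=\frac{\pi^2}{24}.
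\]
\end{theorem}

\begin{proof}
We begin with the upper bounds. Fix $F$ and $T$. In the additive case,
where $B\le1$, put $e_\omega=1/(6(k-1)^2)$. In the relative case put
$e_\omega=\eta R_\omega$, with $\eta=\pi^2/(24(k-2)^2)$. By continuity we
can choose $\omega>0$ such that
\[
 T_\omega+\omega e_\omega=T.
\]
Write $v=u/\omega$ and $J=\{u<\omega\}$. Integrating the appropriate part
of Lemma~\ref{lem:grids} over $J$ shows that some realization of $G$
satisfies
\[
 \int_J\min_{s\in G}D(v(y),s)\dd y\le e_\omega.
\]
The difference $D(v,s)-D(v,s')$ is affine in $v$, and $v(y)$ is monotone.
The minimizing $s$ therefore divides $J$ into at most $k$ intervals. On
each interval of positive length, replace $s$ by the average $\bar v$ of
$v$. This minimizes the integral of $D(v,s)$ over that interval. Set
$\Lambda=-\log\bar v$ on these intervals and $\Lambda=0$ outside $J$. Then
$\Lambda\in\mathcal S_k$ and $\mathcal R(\Lambda)=R_\omega$. The equality
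case of \eqref{eq:deficit} gives
$\mathcal T(\Lambda)\le T_\omega+\omega e_\omega=T$. Consequently
\[
 W_k(T)\ge R_\omega,\qquad W(T)\le R_\omega+e_\omega.
\]
Both upper bounds follow from Proposition~\ref{prop:limit}.

For the lower bounds we may prescribe the profile. Indeed, let $B<\infty$,
and let $u$ be positive, nondecreasing and constant near zero. Multiplying
$u$ and $T$ by the same constant changes neither $W$ nor $W_k$, so we may
assume that the integral $C$ of $u$ reaches $1$ while $u$ is still
constant. Let $\varphi$ be the inverse of $C$, extended by the value $B$
beyond $C(B)$. The function $H(q)=q\varphi(1/q)$ is concave and
nondecreasing, is at most $Bq$, and is constant for $q\ge1$. Thus
$X=H'(U_1)$ takes values in $[0,B]$, satisfies \eqref{eq:phi}, and has
profile $u$.

Take $\omega=1$ and $T=T_1$. If $\Lambda\in\mathcal S_k$ has cost at most
$T$, then \eqref{eq:deficit} gives
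\begin{equation}\label{eq:lower}
 W(T)-\mathcal R(\Lambda)\ge\int_{\{u<1\}}D(u,e^{-\Lambda})\dd y,
\end{equation}
and $e^{-\Lambda}$ takes at most $k+1$ values, all in $(0,1]$. For a set
$E$ of at most $k+1$ real numbers and an interval $I$ with
$|I|\le2(k+1)\delta$,
\begin{equation}\label{eq:cover}
 \int_I\min\{\operatorname{dist}(y,E)^2,\delta^2\}\dd y
 \ge\int_0^\delta2t\bigl(|I|-2(k+1)t\bigr)^+\dd t
 =\frac{|I|^3}{12(k+1)^2}.
\end{equation}

Fix $0<\epsilon<1$. For the additive bound take $B=1$ and
$u(y)=\max\{y,\epsilon\}^2$. As $z\to y$, the ratio $D(y^2,z^2)/(y-z)^2$
tends to $2$, uniformly for $y\in I=[\epsilon,1]$. Moreover, $D(y^2,z^2)$
increases as $z$ moves away from $y$ in either direction. Hence there is
$\delta>0$, independent of $k$, such that
\[
 D(y^2,z^2)\ge(2-\epsilon)\min\{(y-z)^2,\delta^2\}
 \qquad(y\in I,\ 0<z\le1).
\]
By \eqref{eq:lower}, \eqref{eq:cover} and Proposition~\ref{prop:limit},
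$\liminf k^2g_k\ge(2-\epsilon)(1-\epsilon)^3/12$.

For the relative bound take $B=1/\epsilon$ and $u(y)=t^2/(1+t^2)$, where
$t=\max\{y,\epsilon\}$. Then
$W(T)=R_1\le\int_0^\infty(1+y^2)^{-1}\dd y=\pi/2$. Substitute
$y=\tan\alpha$ for $\alpha\in I=[\arctan\epsilon,\arctan(1/\epsilon)]$, so
that $u=\sin^2\alpha$ and $\mathrm dy=\mathrm d\alpha/\cos^2\alpha$. The
same local expansion and monotonicity give, for some $\delta>0$,
\[
 \frac{D(\sin^2\alpha,\sin^2\beta)}{\cos^2\alpha}
 \ge(2-\epsilon)\min\{(\alpha-\beta)^2,\delta^2\}
 \qquad(\alpha\in I,\ 0<\beta\le\pi/2).
\]
Therefore $\liminf k^2\ell_k\ge(2-\epsilon)|I|^3/(6\pi)$. As
$\epsilon\downarrow0$ we have $|I|\to\pi/2$, and the two lower bounds tend
to $1/6$ and $\pi^2/24$.
\end{proof}

\begin{remark}[The additive extremal family]
The profile $u(y)=y^2$ has $C(y)=y^3/3$, $T_1=2/9$ and $R_1=2/3$. For the
laws used above, as $n\to\infty$ and then $\epsilon\downarrow0$, the
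expected number of observations above $\theta\in(0,1)$ tends to
\[
 \frac23\max\Bigl\{1,\Bigl(\frac2{3\theta}\Bigr)^3\Bigr\}.
\]
The three atoms that are hard for one threshold are thus replaced by a
Pareto tail of index three below $2/3$, a gap, and an atom at $1$.
\end{remark}

\section{Discussion}

For large horizons, a single threshold can lose as much to an ordinary
decision maker as it can to a prophet. The two benchmarks are distinguished
only by the rate of convergence. Once revisions are allowed, the
distinction is much larger. The prophet can retain an advantage of about
$0.111$ over every rule, whereas $g_3\le1/24$ and $g_6\le1/150$. Nine
thresholds secure more than $99\%$ of the optimal value for every law in
$\Fpos$, at all sufficiently large horizons.

Because our bounds hold law by law, they can be combined with any guarantee
for the optimal rule, including one for a restricted class of laws. For
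example, Theorem~\ref{thm:finite} and the inequality $V_n\ge0.745\,M_n$ of
Correa et al.~\cite{CFHOV} give $V_{n,k}\ge0.745\,(1-\pi^2/k^2)M_n$ at
every horizon. Our blocks depend on the law, whereas the windows
of~\cite{PST} are fixed in advance.

The constants $1/6$ and $\pi^2/24$ refer to the limit in which $n$ grows
before $k$. We have not determined the best constants that hold uniformly
in $n$, for which the integer lengths of the blocks may matter. For the
difference, our results show that
\[
 \frac16\le\liminf_{k\to\infty}k^2\sup_ng_{n,k}
 \le\limsup_{k\to\infty}k^2\sup_ng_{n,k}\le4.
\]
The exact value of $g_k$ for a fixed $k\ge2$ also remains open.

\end{document}
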